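# Factoring Policy Gradient Estimates at Action Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Action Transition Policy Gradient (*ATPG*) algorithm of Grudic and Ungar (2000) estimates the performance gradient from those time steps at which the agent switches actions. Their ATPG Approximation Theorem says that the bias of this estimate vanishes with the agent's step size. We give a shorter proof. Each ATPG update is a product of two differences, and summing this product over pairs of actions gives the gradient directly, with no baseline and no collection of coefficients. We state the regularity conditions that the original argument leaves implicit, and show by example that none can be deleted. The same calculation shows that if both action values are estimated by returns from a single trajectory, the limit is $1-\gamma/2$ times the gradient, where $\gamma$ is the discount factor.

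## 1. Introduction

Many Policy Gradient (*PG*) methods for Reinforcement Learning (*RL*) work by comparing sampled actions with one another. The agent follows a policy $\pi(s,a;\theta)$ and adjusts $\theta$ along an estimate of the gradient of its performance $\rho$. REINFORCE (Williams, 1992) builds this estimate from one sampled value per visited state, while Sutton et al. (2000) use a learned approximation to the state-action value function $Q^\pi$.

Grudic and Ungar (2000) proposed comparing the values of two consecutive actions whenever those actions differ. If the agent's steps are short, the two actions are tried in nearly the same state. Their main theorem states that the resulting estimate is unbiased in the limit of short steps. Theirs is the only proof of this theorem that we know of. We refer to their equations as (GU 1), (GU 2), and so on.

Comparisons between samples from a *single* distribution are now well understood. The leave-one-out form of REINFORCE (Salimans & Knowles, 2014; Kool et al., 2019), when given two samples, is a difference of rewards times a difference of scores. Dong et al. (2021) and Dimitriev and Zhou (2021) apply importance weights to this product, and theirs is the work closest to our argument. More recently, group-based gradient estimates have been analyzed as U-statistics (Zhou et al., 2026) and as sample covariances (Han & Hu, 2026). The underlying algebra is the classical identity of Korkine (1883), which writes a covariance as half the mean product of pairwise differences.

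This paper shows that the same product form gives a short proof of the ATPG theorem, although the two actions are drawn in different states and the second state depends on the first action.

## 2. The Proposed Proof

The original proof, (GU 19) through (GU 31), carries the two halves of each update separately. It collects the coefficient of each policy derivative in a double sum, and identifies that coefficient as $Q^\pi$ minus its average over actions. It then relies on the invariance of the gradient under subtraction of this baseline.

We begin by combining the two halves into one product. When the two states coincide, this product is zero for a repeated action, so restricting attention to action transitions loses nothing. The sum over all pairs of actions can then be multiplied out, and its cross terms vanish because probabilities sum to one.

Two ingredients come from Grudic and Ungar. They designed the weights that cancel the action probabilities. They also observed, as motivation for the estimate, that its two halves have opposite coefficients. Our contribution is to base the proof on the resulting factorization. The case of Korkine's identity that we need is proved in one line below.

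## 3. Policy Gradient RL Formulation

Consider a Markov Decision Process with an open state space $S\subseteq\mathbb R^N$, a set of $M>1$ actions, and transition kernel $T_s^a(ds')$. The policy is differentiable in $\theta$. We fix $\theta$, omit it from the notation, and write $g(s,a)=\partial\pi(s,a;\theta)/\partial\theta$. Differentiating $\sum_a\pi(s,a)=1$ gives

$$\sum_a g(s,a)=0. \tag{1}$$

In the discounted formulation, with start state $s_0$ and $0<\gamma<1$,

$$\rho=E\sum_{t\ge1}\gamma^{t-1}r_t,\qquad d^\pi(B)=\sum_{t\ge0}\gamma^t\Pr\{s_t\in B\},$$

and $Q^\pi(s,a)$ is the expected discounted return after taking $a$ in $s$. In the average reward formulation, $\rho$ is the long-run mean reward, $d^\pi$ is the stationary distribution, and $Q^\pi$ is the differential value. Like Grudic and Ungar, we work in the setting of the Policy Gradient Theorem (Sutton et al., 2000), which in either formulation gives

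$$\frac{\partial\rho}{\partial\theta}=\int G(s)\,d^\pi(ds),\qquad G(s)=\sum_a g(s,a)\,Q^\pi(s,a). \tag{2}$$

The limit $\delta\to0$ refers to a family of processes whose steps satisfy $\|s_{t+1}-s_t\|\le\delta$. They share their states, actions, policy, $s_0$ and $\gamma$. The original proof also treats $Q^\pi$ and $d^\pi$ as fixed. We allow $Q^\pi$ and the discounted $d^\pi$ to vary with $\delta$. In the average reward formulation we take $d^\pi$ to be fixed, or more generally to form a tight family.

We write $o(1)$ for a function of $s$ that is bounded uniformly in $s$ and $\delta$, and that tends to zero uniformly on compact subsets of $S$. Such a function satisfies

$$\int o(1)\,d^\pi(ds)\to0. \tag{3}$$

Indeed, the total mass of $d^\pi$ is bounded, so the integral over any compact $K$ tends to zero. It therefore suffices to make $d^\pi(S\setminus K)$ small. For a fixed or tight $d^\pi$, take $K$ large. For the discounted $d^\pi$, take a closed ball $K\subset S$ of radius $\epsilon$ about $s_0$. Leaving it takes more than $\epsilon/\delta$ steps, so $d^\pi(S\setminus K)\le\gamma^{\epsilon/\delta}/(1-\gamma)\to0$.

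## 4. Action Transition Policy Gradient

### 4.1 ATPG Approximation

Write $\pi_t=\pi(s_t,a_t)$ and $g_t=g(s_t,a_t)$, and let $\widehat Q_t$ be an estimate of $Q^\pi(s_t,a_t)$. The ATPG update is

$$P_t=g_tq_t+g_{t+1}q_{t+1},\qquad q_t=\frac{\widehat Q_t-\overline Q_t}{M\pi_t\pi_{t+1}},\qquad q_{t+1}=\frac{\widehat Q_{t+1}-\overline Q_t}{M\pi_t\pi_{t+1}}, \tag{4}$$

where $\overline Q_t=\frac12(\widehat Q_t+\widehat Q_{t+1})$. Let $\varphi_t=P_t$ if $a_t\ne a_{t+1}$, and let $\varphi_t=0$ otherwise. The estimate $\widehat{\partial\rho/\partial\theta}$ is the sum of $\varphi_t$ over an episode, averaged over $L$ episodes. Its expectation is understood to converge absolutely.

The smoothness hypotheses (GU 16) and (GU 17) ask the following of $f=Q^\pi$ and $f=\pi$. For each $s$ and $a$ there are $k,\epsilon>0$, independent of the step bound $\delta$, such that

$$|f(s',a)-f(s,a)|\le k\|s'-s\|\quad\text{whenever }\|s'-s\|\le\epsilon. \tag{5}$$

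Visits are *governed by* $d^\pi$ if the expected number of steps of an episode with $s_t\in B$ is $d^\pi(B)$. Whether step $t$ belongs to the episode is decided before $a_t$ is drawn, and probabilities at time $t$ are conditional on its belonging. Each such step includes the draw of $s_{t+1}$ and $a_{t+1}$. For example, stopping with probability $1-\gamma$ after each step produces the discounted $d^\pi$. For average reward, both the count and the episode sum are divided by a fixed episode length.

The original proof depends on four further points, which we make explicit.

- **(C1)** Every action has positive probability. This is used in the cancellation leading to (GU 25).
- **(C2)** "Unbiased" means that, given $(s_t,a_t,s_{t+1},a_{t+1})$, the estimates $\widehat Q_t$ and $\widehat Q_{t+1}$ have means $Q^\pi(s_t,a_t)$ and $Q^\pi(s_{t+1},a_{t+1})$. This is the sense used in (GU 21) and (GU 22). Independent rollouts satisfy it.
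- **(C3)** The derivative $g$ is continuous in $s$. This is used in passing from (GU 26) to (GU 27).
- **(C4)** The functions $Q^\pi$ and $g$ are bounded, uniformly in $\delta$. This is our justification for taking the limit inside the sum over states, which (GU 31) does without comment.

Section 5 shows that the theorem becomes false if any one of these is deleted.

**Theorem: ATPG Approximation.** *Suppose that the agent's steps have length at most $\delta$, that $Q^\pi$ and $\pi$ satisfy (5), that the value estimates are unbiased, and that visits are governed by $d^\pi$, with (C1)–(C4) understood. Then, as $\delta\to0$, and uniformly in $L\ge1$,*

$$E\left[\widehat{\frac{\partial\rho}{\partial\theta}}\right]-\frac{\partial\rho}{\partial\theta}\to0.$$

**Proof:** Since $q_{t+1}=-q_t$, the update factors:

$$P_t=\frac{(g_t-g_{t+1})(\widehat Q_t-\widehat Q_{t+1})}{2M\,\pi_t\pi_{t+1}}. \tag{6}$$

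From $s_t=s$, the agent chooses $a$ with probability $\pi(s,a)$, moves to $s'\sim T_s^a$, and chooses $b$ with probability $\pi(s',b)$. These two probabilities cancel those in (6). By (C2), the mean of $\varphi_t$ given $s_t=s$ is therefore

$$m(s)=\frac1{2M}\sum_{a\ne b}\int\big(g(s,a)-g(s',b)\big)\big(Q^\pi(s,a)-Q^\pi(s',b)\big)\,T_s^a(ds'). \tag{7}$$

By (5), (C3) and (C4), the integrand is bounded and continuous in $(s,s')$, hence uniformly continuous on compact sets, all independently of $\delta$. Since $\|s'-s\|\le\delta$, replacing $s'$ by $s$ changes (7) by $o(1)$. After this replacement the terms with $a=b$ are zero, so we may include them. Multiplying out, with the argument $s$ omitted, we obtain

$$m(s)=\sum_a g_aQ^\pi_a-\frac1M\Big(\sum_a g_a\Big)\Big(\sum_b Q^\pi_b\Big)+o(1)=G(s)+o(1), \tag{8}$$

by (1). Because visits are governed by $d^\pi$, the expected estimate is $\int m(s)\,d^\pi(ds)$ for every $L$. Now apply (2) and (3). □

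When $Q^\pi$ is fixed, as in the original argument, this proof gives $m\to G$ uniformly on compact sets even without (C4). That condition is then needed only for sums over non-compact sets of states. The proof also makes no use of (5) for $\pi$, since the action probabilities cancel exactly.

Equation (7) gives a rate as well. Suppose that $Q^\pi$ and $g$ are bounded by $C$ and are $k$-Lipschitz in $s$. Replacing $s'$ by $s$ changes each of the $M(M-1)$ integrands by at most $4Ck\delta$. The bias therefore has norm at most $2(M-1)Ck\,\delta\,d^\pi(S)$.

### 4.2 ATPG with Returns from One Trajectory

For their implementation, Grudic and Ungar estimate values by the returns along the agent's own trajectory (GU 12). Without truncation, these are

$$\widehat Q_t=\sum_{j\ge1}\gamma^{j-1}r_{t+j}. \tag{9}$$

This estimate is unbiased given $(s_t,a_t)$. It generally fails (C2), because it depends on $a_{t+1}$. The factorization settles this reading of "unbiased" too.

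**Proposition: Trajectory Returns.** *In the discounted formulation with uniformly bounded rewards, replace (C2) by (9) and keep the other hypotheses of the theorem. Then, as $\delta\to0$,*

$$E\left[\widehat{\frac{\partial\rho}{\partial\theta}}\right]-\Big(1-\frac\gamma2\Big)\frac{\partial\rho}{\partial\theta}\to0.$$

**Proof:** We have $\widehat Q_t-\widehat Q_{t+1}=r_{t+1}-(1-\gamma)\widehat Q_{t+1}$. Hence (7) holds with its second factor replaced by $r(s,a,s')-(1-\gamma)Q^\pi(s',b)$, where $r(s,a,s')$ is the mean reward of the transition. Put $V^\pi(s)=\sum_a\pi(s,a)Q^\pi(s,a)$. The Bellman equation and (5) give

$$\int r(s,a,s')\,T_s^a(ds')=Q^\pi(s,a)-\gamma V^\pi(s)+o(1).$$

Replacing $s'$ by $s$ in $g$ and $Q^\pi$ as before, we get

$$m(s)=\frac1{2M}\sum_{a,b}(g_a-g_b)\big(Q^\pi_a-\gamma V^\pi-(1-\gamma)Q^\pi_b\big)+o(1).$$

By (1), the three terms of the second factor contribute $\frac12G(s)$, $0$ and $\frac{1-\gamma}2G(s)$. Integrate against $d^\pi$ and apply (2) and (3). □

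## 5. Evaluation of the Conditions

The examples in this section are not needed for the proof. Each violates just one of (C1)–(C4), and in each the conclusion of the theorem fails.

Take the discounted formulation with $S=\mathbb R$, $s_0=0$, $s_{t+1}=s_t+\delta$, actions $a=\pm1$, and rewards $r_{t+1}=a_tv(s_t)$. For $|\theta|<1$, let $\pi(s,a;\theta)=\frac12(1+a\,p(s,\theta))$, where $p(s,0)=0$. We work at $\theta=0$ and write $u(s)=\partial_\theta p(s,0)$. Then $Q^\pi(s,a)=av(s)$ and $g(s,a)=au(s)/2$. With exact value estimates, (2) and (7) give

$$G(s)=u(s)v(s),\qquad m(s)=\tfrac14\big(u(s)+u(s+\delta)\big)\big(v(s)+v(s+\delta)\big).$$

The bias is $\sum_{t\ge0}\gamma^t\big(m(t\delta)-G(t\delta)\big)$.

### 5.1 Sampling Conditions

Let $v=1$ and $p=\theta$. The gradient and the expected estimate both equal $1/(1-\gamma)$.

To violate (C1), add a third action that is never chosen. This leaves the gradient unchanged, but raises $M$ from 2 to 3 and so multiplies the estimate by $2/3$.

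To violate (C2), keep two actions and use (9). By the proposition, the expected estimate tends to $(1-\gamma/2)/(1-\gamma)$.

### 5.2 Discontinuous Policy Derivative

Let $v=1$ and $p(s,\theta)=s\tanh(\theta/s)$, with $p(0,\theta)=0$. This function is smooth in $\theta$ and 1-Lipschitz in $s$. However, $u(0)=0$ while $u(s)=1$ for $s\ne0$, so (C3) fails. Here $m(0)-G(0)=\frac12$, and $m=G$ at every later state. The bias is $\frac12$ for every $\delta$.

### 5.3 Unbounded Policy Derivative

Let $p(s,\theta)=\tanh(\theta e^{s^2})$, so that $u(s)=e^{s^2}$ and (C4) fails. For a positive integer $n$, let $v(s)=\max(\delta-|s-n\delta|,0)$, which is 1-Lipschitz. Then $m\ge0$, and $G$ vanishes at every visited state except $n\delta$. The bias is therefore at least

$$\delta\,\gamma^n e^{n^2\delta^2}\Big(\tfrac14e^{(2n+1)\delta^2}-1\Big).$$

For each $\delta$ we can choose $n$ so that this exceeds 1.

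## 6. Discussion and Conclusion

The ATPG Approximation Theorem follows from one factorization, one conditional expectation, and the fact that the policy derivatives sum to zero. The argument holds for any number of episodes and allows random, action-dependent steps. Its conclusion concerns the mean of the estimate at a fixed policy. We make no claim about the variance, or about convergence of the parameter updates.

The proof also shows which meaning of "unbiased" the theorem requires. Returns taken from one trajectory do not satisfy it, and they scale the limiting mean by $1-\gamma/2$. This factor is positive, so the limiting mean still points along the performance gradient.
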